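# Sharp Limits on Differential Variance Inference in Homoscedastic Models without Measured Effect Modifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A difference between the variances of two potential outcomes reveals treatment effect heterogeneity even when no effect modifier is recorded. We study how small a difference can be detected in an observational study where the conditional average treatment effect is constant and each arm is homoscedastic. Suppose there are $d$ confounders, the propensity score is $\alpha$-Hölder, and the outcome regression is $\beta$-Hölder. We prove that no procedure uniformly resolves differences of smaller order than $n^{-r}$, where

$$r=\min\left\{\frac12,\ \frac{2p+q}{d+2p}\right\},\qquad p=\beta+\max(\alpha,\beta),\qquad q=\min(\alpha,\beta).$$

This holds for all $\alpha,\beta>0$, even with Gaussian errors and uniform covariates. We attain the bound up to constants when the covariates are uniform and $\beta\le\alpha+1$, and for an arbitrary unknown covariate distribution when $\alpha,\beta\le1$. For Lipschitz nuisance parameters and $d\ge6$, the minimax rate is thus $n^{-5/(d+4)}$, whereas that of the average treatment effect, and of each potential outcome variance, is $n^{-4/(d+4)}$. The lower bound hides the heterogeneity behind confounding spread over a growing number of spatial scales.

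## 1 Introduction

Treatment effect heterogeneity is usually investigated through the conditional average treatment effect (CATE). If the variables that modify the effect were never recorded, the CATE can equal the average treatment effect (ATE) everywhere although individual effects vary. Boileau et al. (2025) proposed detecting such heterogeneity through contrasts of the potential outcome variances, which they call differential variance estimands.

Their procedure estimates each variance with a doubly robust estimator and compares the results. It is asymptotically linear when products of nuisance estimation errors are $o_P(n^{-1/2})$. With the best nuisance rates available over Hölder classes, this requires $\alpha\beta>d^2/4$, which for Lipschitz functions allows a single confounder. Their work leaves open how much heterogeneity can be detected when this condition fails.

Existing theory offers two benchmarks. Write

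$$r_0(x)=\min\{1/2,\ 2x/(d+2x)\}.$$

Doubly robust functionals have the benchmark rate $n^{-r_0(\alpha+\beta)}$ (Robins et al., 2008, 2009). With a constant CATE and homoscedastic arms, one can instead subtract two residual variance estimates. For $\beta\le1$, a residual variance has minimax rate $n^{-r_0(2\beta)}$ (Robins et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026).

We show that in this homoscedastic, constant-CATE model the contrast has a rate of its own. Our main result is the lower bound $n^{-r}$, valid for all smoothness levels. We match it for uniform covariates when $\beta\le\alpha+1$, and for arbitrary covariates when $\alpha,\beta\le1$. The exponent $r$ strictly exceeds each benchmark exponent that is below $1/2$. In particular, for uniform covariates and any common smoothness $\alpha=\beta$, the minimax rate is $n^{-1/2}\vee n^{-5\beta/(d+4\beta)}$.

Section 2 defines the estimands and the model. Section 3 gives the lower bound, the estimators, and the consequences for testing. Section 4 discusses earlier work and limitations. All proofs are in Appendix A.

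## 2 Problem Formulation

### 2.1 Differential Variance Estimands

Let $W\in[0,1]^d$ be the baseline covariates, $A\in\{0,1\}$ the treatment, and $Y^{(0)},Y^{(1)}$ the potential outcomes. Put $\sigma^2(a)=\mathbb V[Y^{(a)}]$. Boileau et al. (2025) study

$$\Psi=\sigma(1)-\sigma(0),\qquad \Lambda=\sigma^2(1)/\sigma^2(0).$$

They call an effect *second-moment homogeneous* if the CATE is constant and the potential outcomes have equal mean conditional variances. We work with

$$\Delta=\sigma^2(1)-\sigma^2(0).$$

When the CATE is constant, second-moment homogeneity is equivalent to $\Delta=0$.

### 2.2 Identifiability and Smoothness Conditions

We observe $n$ independent copies of $O=(W,A,Y)$. We assume consistency, $Y=Y^{(A)}$, and conditional exchangeability given $W$. Let $g(W)=\mathbb P[A=1\mid W]$. Let $\|\cdot\|_\alpha$ be the Hölder norm, with $\alpha=1$ corresponding to Lipschitz functions.

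The model $\mathcal M$ consists of the distributions for which

$$\mathbb E[Y\mid W,A]=m(W)+\gamma A,\qquad \mathbb V[Y\mid W,A]=v+\Delta A \tag{1}$$

for unknown constants $\gamma,v,\Delta$, and

$$\|g\|_\alpha,\ \|m\|_\beta\le10,\qquad 0.1\le g\le0.9,\qquad \mathbb V[Y\mid W,A]\ge0.1,\qquad \mathbb E[Y^4\mid W,A]\le10.$$

The numerical bounds are fixed only for convenience. The distribution of $W$ is unrestricted in $\mathcal M$. In the submodel $\mathcal M_u$ it is uniform.

By the law of total variance, the constant $\Delta$ in (1) is the estimand of Section 2.1. Both variances are bounded above and away from zero, so $|\Psi|\asymp|\Lambda-1|\asymp|\Delta|$.

For example, suppose that $Y^{(0)}$ is homoscedastic and $Y^{(1)}=Y^{(0)}+\gamma+U$, where $U$ is a centered unmeasured modifier independent of $(W,A,Y^{(0)})$. Then (1) holds, and $\Delta$ is the variance of the individual treatment effect.

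We call $\epsilon_n$ the *minimax rate* of a parameter if some estimator has error $O_P(\epsilon_n)$ uniformly over the model and none has error $o_P(\epsilon_n)$ uniformly. Our upper bounds concern two settings:

- **Setting 1.** The model is $\mathcal M_u$, and $\beta\le\alpha+1$.
- **Setting 2.** The model is $\mathcal M$, and $\alpha,\beta\le1$.

Throughout, $p=\beta+\max(\alpha,\beta)$, $q=\min(\alpha,\beta)$, and $r=\min\{1/2,(2p+q)/(d+2p)\}$. Note that $p+q=\alpha+2\beta$ and $p\ge2q$. When $\alpha+2\beta<d/2$,

$$r=\frac{2\alpha+3\beta}{d+2\alpha+2\beta}\ \text{ if }\alpha\ge\beta,\qquad r=\frac{\alpha+4\beta}{d+4\beta}\ \text{ if }\alpha\le\beta.$$

Otherwise $r=1/2$.

## 3 Inference in a Hölder Model

### 3.1 A Lower Bound

**Theorem 1 (Undetectable Heterogeneity).** *Let $\alpha,\beta>0$ and $\eta\in(0,1)$. There is a sequence $\Delta_n\asymp n^{-r}$ such that, for all large $n$, there are two priors on $\mathcal M_u$ with the following properties.*

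1. *Under both priors, $\gamma=0$ and $Y$ is Gaussian given $(W,A)$.*
2. *Under the first prior $\Delta=0$, and under the second $\Delta=\Delta_n$.*
3. *The two mixture distributions of the sample are within $\eta$ in total variation.*

The first prior is compatible with $Y^{(1)}=Y^{(0)}$. The second is compatible with $Y^{(1)}=Y^{(0)}+U$ for an independent $U\sim N(0,\Delta_n)$. Individual effects whose standard deviation is a small multiple of $n^{-r/2}$ can therefore be indistinguishable from no effect at all. The bound also applies to every larger model.

The construction begins with random fluctuations of $g$ and $m$ whose third cumulant of type $(g,m,m)$ imitates a variance difference in any single observation. Close pairs of observations expose this imitation. Further fluctuations cancel the evidence carried by pairs, one range of distances at a time, while leaving the distribution of a single observation essentially the same under both priors. Each cancellation creates evidence in triples of observations. The scales are chosen so that these triples are no more common than the few pairs that remain informative.

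### 3.2 Estimators of the Differential Variance

Divide $[0,1]^d$ into $\lfloor(n/8)^{1/d}\rfloor^d$ *coarse* cubes of side $H$. Divide each into $B^d$ *fine* cubes of side $h=H/B$, where $B=\lceil n^{(1-2r)/d}\rceil$. Within each coarse cube, form groups of five observations in index order and discard the remainder. Retain a group if its first two members share a fine cube. We label the members of a retained group $1,\dots,5$ and use a bar for averages over retained groups.

In Setting 1, let $K_Q$ be the kernel of the orthogonal projection onto polynomials of degree at most $D=2\lceil\max(\alpha,\beta)\rceil$, under the uniform probability measure on the cube $Q$. In Setting 2, let $D=0$ and $K_Q\equiv1$. These kernels are uniformly bounded.

For a group with coarse cube $Q$ and fine cube $Q'$, put $K=K_{Q'}(W_1,W_2)$. For any variable $V$ and $j\in\{3,4,5\}$, put

$$V_\pm=V_1\pm V_2,\qquad V_\pm^{[j]}=V_\pm-\{K_Q(W_1,W_j)\pm K_Q(W_2,W_j)\}V_j.$$

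Let $\hat\gamma=\overline{KA_-Y_-}\big/\overline{KA_-^2}$ and $\hat Z=Y-\hat\gamma A$. Define

$$\hat\Delta_1=\frac{\overline{KA_-\hat Z_-^{[4]}\hat Z_+^{[5]}}}{\overline{KA_-^2}},\qquad 
\hat\Delta_2=\frac{\overline{I\hat Z_-^{[4]}\hat Z_-^{[5]}}}{\overline{IA_+}},$$

where $I=K(A_+^{[3]}-\iota)$ and $\iota=\overline{KA_+^{[3]}}\big/\overline K$. Undefined ratios are set to zero. Take $\hat\Delta=\hat\Delta_1$ if $\alpha\ge\beta$, and $\hat\Delta=\hat\Delta_2$ otherwise.

In Setting 2 only three members of each group matter. For instance, the numerator of $\hat\Delta_1$ averages $(A_1-A_2)(\hat Z_1-\hat Z_2)(\hat Z_1+\hat Z_2-2\hat Z_5)$.

### 3.3 Asymptotic Properties of the Estimators

**Theorem 2 (Attainability).** *In Settings 1 and 2, $\hat\Delta-\Delta=O_P(n^{-r})$ uniformly over the model.*

The bias of each estimator is a product of three approximation errors, two at the fine scale and one at the coarse scale. The better estimator assigns the coarse scale to the rougher nuisance parameter. This explains the change in the exponent at $\alpha=\beta$.

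### 3.4 Differential Variance Inference

**Corollary 2.1.** *In Settings 1 and 2, the minimax rate of $\Delta$ is $n^{-r}$. For each $\eta\in(0,1)$ there are $c,C>0$ such that, for all large $n$:*

1. *Some test of second-moment homogeneity against $|\Psi|\ge Cn^{-r}$ has worst-case error probabilities summing to at most $\eta$.*
2. *Every test against $|\Psi|\ge cn^{-r}$ has worst-case error probabilities summing to at least $1-\eta$.*

*The same holds with $\Lambda-1$ in place of $\Psi$.*

The first test rejects when $n^r|\hat\Delta|$ exceeds a large constant, and the second claim follows from Theorem 1. The two variances cannot themselves be estimated this accurately.

**Proposition 1.** *In Settings 1 and 2, suppose that $\alpha+\beta<d/2$. Then each of $\gamma$, $\sigma^2(0)$ and $\sigma^2(1)$ has minimax rate $n^{-r_0(\alpha+\beta)}$, and $r_0(\alpha+\beta)<r$.*

When $\alpha\ge\beta$, we can also determine the cost of heteroscedasticity.

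**Proposition 2.** *In Settings 1 and 2, suppose that $\alpha\ge\beta$. Replace $v$ in (1) by a function $v(W)$ with $\|v\|_\nu\le10$, where $\nu>0$, and $\nu\le1$ in Setting 2. Then the minimax rate of $\Delta$ is $n^{-\min\{r,\,r_0(\alpha+\nu)\}}$.*

In this case, and for $\alpha+\beta<d/2$, the contrast beats the doubly robust benchmark exactly when the conditional variance is smoother than the conditional mean.

## 4 Discussion

Variance comparisons as evidence of interaction go back at least to Cox (1984), and Ding et al. (2016) considered them in randomized experiments. The estimands and the homogeneity hypothesis used here are those of Boileau et al. (2025). Kotekal and Kundu (2025) obtained minimax rates for the different problem of testing whether a variance depends on a continuous covariate.

Several of our tools have precedents. Close-pair estimators and projection kernels appear in Robins et al. (2008). Correcting a close pair with other observations from a larger cell is due to Aronow and Lopatto (2026) and Dobriban et al. (2026). Products of residuals with higher-order bias appear in Mackey et al. (2018). Priors that match Gaussian moments were used for variance estimation by Wang et al. (2008) and Shen et al. (2020). Factoring the likelihood over connected components of the design follows Shen et al. (2020) and Aronow and Lopatto (2026). The single-scale bounds behind Propositions 1 and 2 adapt the argument of Robins et al. (2009).

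To our knowledge, the exponent $r$ and the telescoping prior of Theorem 1 are new. Restrictions on a product of two resolutions are familiar from estimators of cubic functionals (Kerkyacharian and Picard, 1996; Robins et al., 2008). Here such a restriction shapes the least favorable prior.

The results have limitations. Our estimators use the smoothness indices, and they require the CATE and the conditional variance difference to be constant. The estimators of Boileau et al. (2025) require neither restriction. We have not matched Theorem 1 when $\beta>\alpha+1$, or when the covariate distribution is unknown and a smoothness index exceeds one. We also leave open the heteroscedastic rate when $\beta>\alpha$.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Boileau, P. A., Zaki, H., Lileikyte, G., Nielsen, N., Lawler, P. R. and Schnitzer, M. E. (2025). Assumption-lean differential variance inference for heterogeneous treatment effect detection. arXiv:2512.03254.

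Cox, D. R. (1984). Interaction. *International Statistical Review*, 52.

Ding, P., Feller, A. and Miratrix, L. (2016). Randomization inference for treatment effect variation. *Journal of the Royal Statistical Society B*, 78.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 24.

Kotekal, S. and Kundu, S. (2025). Optimal heteroskedasticity testing in nonparametric regression. *Annals of Statistics*, 53.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *International Conference on Machine Learning*.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

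Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36.

## A Proofs

Distances are measured in the supremum norm. Constants $C$ depend only on $d$ and the smoothness indices.

### A.1 Auxiliary Lemmas

Fix an integer $M\ge\max(3,d/q)$. Gauss–Hermite quadrature gives a finitely supported law with the standard normal moments through order $M^2$. We call variables with this law *pseudo-Gaussian*. Linear combinations of independent pseudo-Gaussian variables have Gaussian joint moments through that order. Moment generating functions are treated as formal power series, and $\doteq$ denotes equality through total degree $M$.

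A function is *smooth at scale* $h\le1$ if, for each $i\ge0$, its derivatives of order $i$ are bounded by $C_ih^{-i}$. Its $a$-Hölder norm is then $O(h^{-a})$.

Fix three $C^\infty$ functions with values in $[0,1]$:

- $\chi$ is even, equals one on $[-1,1]^d$, and vanishes outside $[-2,2]^d$;
- $\psi$ vanishes outside $[-1,1]^d$, and $\sum_{z\in\mathbb Z^d}\psi(\cdot-z)=1$;
- $\phi$ equals one on $[-3,3]^d$ and vanishes outside $[-4,4]^d$.

**Lemma 1.** *Let $k$ be $\chi$ or $\chi(2\,\cdot)-\chi$, and let $0<h'\le H'\le1$. There are random functions $F_0,F_1,F_2$ on $\mathbb R^d$ with the following properties.*

1. *$F_0$ is smooth at scale $H'$, and $F_1,F_2$ are smooth at scale $h'$, with nonrandom constants.*
2. *The restrictions of $(F_0,F_1,F_2)$ to sets at pairwise distances greater than $8H'$ are independent.*
3. *Among the joint cumulants of their values of order at most $M$, replacing $F_0$ by $-F_0$ changes only*
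$$\operatorname{cum}\{F_0(w_0),F_1(w_1),F_2(w_2)\}=\chi\!\left(\frac{w_0-w_1}{H'}\right)k\!\left(\frac{w_1-w_2}{h'}\right).$$

*Proof.* We have $k(w-w')=\sum_z\psi(w-z)\phi(w'-z)k(w-w')$. Where $\psi(w-z)\phi(w'-z)\neq0$, we have $w-w'\in[-5,5]^d$, so $k$ may be replaced by its cosine series of period 10. Expanding the cosines, and treating $\chi$ in the same way, gives

$$\chi(w-w')=\sum_\lambda c_\lambda^3\psi_\lambda(w)\phi_\lambda(w'),\qquad k(w-w')=\sum_\omega e_\omega^3\psi_\omega(w)\phi_\omega(w').$$

An index $\lambda$ specifies a location $z_\lambda$ and a sine or cosine. The functions $\psi_\lambda$ and $\phi_\lambda$ are that sine or cosine multiplied by $\psi(\cdot-z_\lambda)$ and $\phi(\cdot-z_\lambda)$. The real coefficients $c_\lambda,e_\omega$ do not depend on the location and decay faster than any power of the frequency.

Take independent pseudo-Gaussian variables $\zeta_\lambda,\xi_{\lambda\omega},\xi''_{\lambda\omega}$, and a constant $\tau>0$ with $\tau|\zeta_\lambda|\le1$. Put $\xi'_{\lambda\omega}=\tau\zeta_\lambda\xi_{\lambda\omega}+(1-\tau^2\zeta_\lambda^2)^{1/2}\xi''_{\lambda\omega}$, and define

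$$\begin{aligned}
F_0(w)&=\tau^{-1}\sum_\lambda c_\lambda\phi_\lambda(w/H')\,\zeta_\lambda,\\
F_1(w)&=\sum_{\lambda,\omega}c_\lambda e_\omega\,\psi_\lambda(w/H')\,\psi_\omega(w/h')\,\xi_{\lambda\omega},\\
F_2(w)&=\sum_{\lambda,\omega}c_\lambda e_\omega^2\,\phi(w/H'-z_\lambda)\,\phi_\omega(w/h')\,\xi'_{\lambda\omega}.
\end{aligned}$$

Boundedly many locations contribute at each $w$, so the rapid decay gives property 1. Terms with different $\lambda$ are independent, and those with a given $\lambda$ are supported in one cube of side $8H'$. This gives property 2.

Given the $\zeta$'s, the pairs $(\xi_{\lambda\omega},\xi'_{\lambda\omega})$ are independent. Through order $M$, each has the moments of a standard bivariate normal with correlation $\tau\zeta_\lambda$. The conditional moment generating function of finitely many values of $F_0,F_1,F_2$ therefore agrees through degree $M$ with

$$\exp\Big\{R+\sum_\lambda\zeta_\lambda(a_\lambda+b_\lambda)\Big\}.$$

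Here $a_\lambda$ is linear in the arguments attached to $F_0$. The form $b_\lambda$ is bilinear in the arguments attached to $F_1$ and $F_2$, and $R$ is quadratic in those same arguments. None of these forms depends on the $\zeta$'s.

Terms of degree at most $M$ involve moments of the $\zeta$'s of order at most $M$. Through degree $M$, the unconditional cumulant generating function is thus $R+\frac12\sum_\lambda(a_\lambda+b_\lambda)^2$. Changing the sign of $F_0$ changes only $\sum_\lambda a_\lambda b_\lambda$, whose coefficients are

$$\sum_\lambda c_\lambda^3\,\phi_\lambda(w_0/H')\,\psi_\lambda(w_1/H')\,\phi(w_2/H'-z_\lambda)\,k\big((w_1-w_2)/h'\big).$$

Since $h'\le H'$, the factor $\phi(w_2/H'-z_\lambda)$ equals one whenever the other factors are nonzero. Property 3 follows. ∎

**Lemma 2.** *Let $e\in\{1,2\}$ and $\xi\sim N(0,1)$. There is a polynomial $T(z;\theta,\epsilon)$ in $z$ of degree less than $M$, with coefficients smooth for $|\theta|\le1$ and $|\epsilon|$ small, such that $T(z;\theta,0)=z$ and*

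$$\mathbb E\exp\{xT(\xi;\theta,\epsilon)\}\doteq\exp(x^2/2)\,\frac{\cosh\theta}{\cosh(\theta-\epsilon x^e)}.$$

*Proof.* Consider the map that sends a polynomial $T$ of degree less than $M$ to $(\mathbb E\,T(\xi)^i)_{i=1}^M$. Its derivative at $T(z)=z$ sends $S$ to $(i\,\mathbb E[\xi^{i-1}S(\xi)])_{i=1}^M$, which is an invertible linear map. The prescribed moments are smooth in $(\theta,\epsilon)$ and are the normal moments when $\epsilon=0$. The inverse function theorem gives $T$. ∎

### A.2 Theorem 1

Write $s=2A-1$ and $\pi(s,\theta)=e^{s\theta}/(2\cosh\theta)$. Let $\varphi(y;m,v)$ be the normal density. For $t\in\{1,-1\}$, take $W$ uniform and give $(s,Y)$ the conditional density

$$\pi(s,\theta(w))\,\varphi\big(y;\,m(w),\,1+2(1-t)\rho s\big). \tag{2}$$

Then $\Delta=0$ when $t=1$, and $\Delta=8\rho$ when $t=-1$.

If $r=1/2$, take $\theta=m=0$ and $\rho=cn^{-1/2}$. The Kullback–Leibler divergence between the samples is $O(c^2)$, which proves the theorem in this case. From now on $r<1/2$.

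**Step 1: the priors.** For small constants $c_0,c\in(0,1)$, to be chosen in that order, set

$$H=(c_0/n)^{1/d},\qquad h=n^{-(2-2r)/d},\qquad \rho=c\,h^pH^q\asymp n^{-r}.$$

The constants $C$ below do not depend on $c_0$ or $c$. Put $h_j=2^jh$ and $H_j=2^{-3j/2}H$. Let $J$ be the largest integer with $H_J\ge2h_J$. Then $J\to\infty$ and $H_J\asymp h_J$.

We build functions $\theta$ and $m'$ as sums of independent blocks, each a triple from Lemma 1. The table gives the parameters of each block and the function to which each member of the triple is added.

| Block | $H'$ | $h'$ | $k$ | $tF_0$ | $F_1$ | $F_2$ | Weight |
|---|---|---|---|---|---|---|---|
| I$_j$, $1\le j\le J-1$ | $H_j$ | $h_j$ | $\chi(2\,\cdot)-\chi$ | $m'$ | $\theta$ | $m'$ | $\rho$ |
| II$_j$, $1\le j\le J$ | $H_j$ | $h_j$ | $\chi(2\,\cdot)-\chi$ | $\theta$ | $m'$ | $m'$ | $\rho/2$ |
| III | $h_J$ | $h_{J-1}$ | $\chi$ | $m'$ | $\theta$ | $m'$ | $\rho$ |

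The scale of $F_0$ is $H'$, and that of $F_1$ and $F_2$ is $h'$. A member of scale $l$ is multiplied by $\varepsilon l^\alpha$ if it is added to $\theta$, and by $\varepsilon l^\beta$ if it is added to $m'$. In each block, $\varepsilon>0$ is chosen so that the product of the three multipliers is the weight.

Since $h_j\le H_j$, both $H_j^\beta h_j^{\alpha+\beta}$ and $H_j^\alpha h_j^{2\beta}$ are at least

$$H_j^qh_j^p=2^{(p-3q/2)j}H^qh^p\ge2^{qj/2}H^qh^p.$$

Hence $\varepsilon^3\le Cc\,2^{-qj/2}$ in each block with index $j$, where block III has index $J$. Summing over blocks gives $\|\theta\|_\alpha+\|m'\|_\beta\le Cc^{1/3}$ and $|\theta|+|m'|\le CH^q$. It also shows that $\theta$ is smooth at scale $h$.

One more term compensates for the denominator of $\pi$. With new independent pseudo-Gaussian variables $\zeta_z$, let

$$G(w)=\frac{\sum_z\psi(w/h-z)\zeta_z}{\{\sum_z\psi(w/h-z)^2\}^{1/2}},\qquad b=c^{1/3}h^\beta.$$

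Using Lemma 2 with $e=2$, define

$$m(w)=m'(w)+b\,T\big(G(w);\,\theta(w),\,t\rho/b^2\big).$$

This is well defined for large $n$, because $\rho/b^2\le H^q\to0$. The composite function $T(G;\theta,t\rho/b^2)$ is smooth at scale $h$, so $\|m\|_\beta\le Cc^{1/3}$. For small $c$ and large $n$, every distribution (2) produced in this way belongs to $\mathcal M_u$.

**Step 2: the cumulants telescope.** Fix points $w_1,\dots,w_N$. Call this configuration *exceptional* if either of the following holds:

- two of the points are within $2h$ of each other;
- for some $1\le j\le J$ and distinct indices $i_0,i_1,i_2$, we have $|w_{i_1}-w_{i_2}|\le2h_j$ and $|w_{i_0}-w_{i_1}|\le2H_j$.

Cumulants add over independent blocks. Lemma 1 therefore gives

$$\mathbb E_t\exp\sum_i\{u_i\theta(w_i)+x_im'(w_i)\}\doteq\exp\{V(u,x)+t\rho\,\mathcal D(u,x)\}, \tag{3}$$

where $V$ is a polynomial of degree at most $M$ that does not depend on $t$. To describe $\mathcal D$, write $\chi_j=\chi(\cdot/h_j)$, $k_j=\chi_{j-1}-\chi_j$, $w_{01}=w_{i_0}-w_{i_1}$ and $w_{12}=w_{i_1}-w_{i_2}$. Then

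$$\begin{aligned}
\mathcal D=\sum_{i_0,i_1,i_2}\bigg[&\Big\{\chi_J(w_{01})\chi_{J-1}(w_{12})+\sum_{j=1}^{J-1}\chi(w_{01}/H_j)k_j(w_{12})\Big\}x_{i_0}u_{i_1}x_{i_2}\\
&+\frac12\sum_{j=1}^J\chi(w_{01}/H_j)k_j(w_{12})\,u_{i_0}x_{i_1}x_{i_2}\bigg].
\end{aligned}$$

We sort the terms by their number of distinct indices.

*One index.* Since $k_j(0)=0$, these terms sum to $\sum_iu_ix_i^2$.

*Two indices.* Call them 1 and 2, evaluate $\chi_j$ and $k_j$ at $w_1-w_2$, and put

$$S_1=(x_1+x_2)(u_1x_2+u_2x_1),\qquad S_2=(u_1+u_2)x_1x_2.$$

Because $\chi_J\chi_{J-1}=\chi_{J-1}$, block III contributes $\chi_{J-1}S_1+\chi_JS_2$. Because $\chi(\cdot/H_j)=1$ on the support of $k_j$, block I$_j$ contributes $k_jS_1$ and block II$_j$ contributes $k_jS_2$. The total is $\chi_0(S_1+S_2)$, which vanishes unless $|w_1-w_2|\le2h$.

*Three indices.* These terms vanish unless the configuration is exceptional. Their coefficients are bounded, since at most three of the $k_j$ are nonzero at any point.

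We conclude that

$$\mathcal D-\sum_iu_ix_i^2=0\quad\text{unless the configuration is exceptional,} \tag{4}$$

and that the absolute coefficients of this difference always sum to at most $CN^3$.

**Step 3: the mixture densities at $N$ points.** Let $L_t(s,y)$ be the mixture density of the treatments and outcomes at $w_1,\dots,w_N$. Let $\mathbf 1_{\rm ex}$ indicate an exceptional configuration. In the norm $\|F\|=\sup_{s,y}e^{0.4\sum_iy_i^2}|F(s,y)|$, we show that

$$\|L_1-L_{-1}\|\le C^N(\rho\mathbf 1_{\rm ex}+n^{-1}). \tag{5}$$

Define

$$\Phi(\boldsymbol\theta,\mathbf m)=\prod_i\pi(s_i,\theta_i)\,\varphi(y_i;m_i,1+2\rho s_i).$$

For arguments in $[-1,1]^{2N}$, its derivatives of any fixed order have norm at most $C^N$. This remains true if the variances are varied in a small neighborhood of one. For a series $\Gamma(u,x)$, define $\Gamma\Phi$ by truncating $\Gamma$ at degree $M$ and substituting $u_i=\partial/\partial\theta_i$ and $x_i=\partial/\partial m_i$.

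All of $|\theta|,|m'|,b,\rho^{1/3}$ are at most $CH^q$. In every series below, the absolute coefficients of degree $i\le2M$ therefore sum to at most $C^NH^{qi}$. Also $H^{qM}\le1/n$. Each of the following operations consequently incurs an error of norm at most $C^N/n$:

- discarding a Taylor remainder beyond degree $M$;
- replacing a composition of truncated series by their truncated product.

Condition first on the functions $\theta$ and $m'$, and write $\boldsymbol\theta,\mathbf m'$ for their values at the points. Let $\Sigma$ be the covariance matrix of the $G(w_i)$. We claim that the conditional density is

$$\exp\Big\{\tfrac12b^2x^\top\Sigma x-t\rho\sum_iu_ix_i^2\Big\}\Phi(\boldsymbol\theta,\mathbf m'), \tag{6}$$

up to an error of norm at most $C^N(\rho\mathbf 1_{\rm ex}+n^{-1})$.

Suppose that no two points are within $2h$. Then the $G(w_i)$ are independent, and each has the standard normal moments through order $M^2$. Expand the $i$th factor in its mean and variance, using $\partial_v\varphi=\frac12\partial_m^2\varphi$ and Lemma 2. The series acting on $\varphi(y_i;m_i',1+2\rho s_i)$ is

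$$\pi(s_i,\theta_i)\,e^{-t\rho s_ix_i^2}\,e^{b^2x_i^2/2}\frac{\cosh\theta_i}{\cosh(\theta_i-t\rho x_i^2)}=e^{b^2x_i^2/2}\,\pi(s_i,\theta_i-t\rho x_i^2).$$

The last factor is the formal Taylor series $e^{-t\rho u_ix_i^2}\pi(s_i,\theta_i)$. This proves the claim in this case.

Suppose instead that two points are within $2h$, so that $\mathbf 1_{\rm ex}=1$. The vectors $(bT(G(w_i);\theta_i,t\rho/b^2))_i$ and $(bG(w_i))_i$ both have mean zero. Their joint moments of order $j$, for $2\le j\le M$, differ by $O(b^j\rho/b^2)=O(\rho)$. The variances in (2) differ from those in $\Phi$ by $O(\rho)$. Both the conditional density and (6) are thus within $C^N(\rho+n^{-1})$ of $\exp\{\frac12b^2x^\top\Sigma x\}\Phi(\boldsymbol\theta,\mathbf m')$. This completes the proof of the claim.

Now expand (6) about $(\boldsymbol\theta,\mathbf m')=(0,0)$ and average using (3). Up to an error of the same order,

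$$L_t=\exp\Big\{V+\tfrac12b^2x^\top\Sigma x+t\rho\Big(\mathcal D-\sum_iu_ix_i^2\Big)\Big\}\Phi(0,0).$$

Together with (4) and the coefficient bound that follows it, this proves (5).

Every density (2) is at least $C^{-1}e^{-0.6y^2}$, so $L_t\ge C^{-N}e^{-0.6\sum_iy_i^2}$. Integrating over $y$ and summing over $s$,

$$\int(\sqrt{L_1}-\sqrt{L_{-1}})^2\le\int\frac{(L_1-L_{-1})^2}{L_1}\le C^N(\rho^2\mathbf 1_{\rm ex}+n^{-2}). \tag{7}$$

**Step 4: the full sample.** The covariates have the same distribution under both priors. Join two sample points if they are within $8H$. By property 2 of Lemma 1 and the definition of $G$, the mixtures factor over the connected components, conditionally on the covariates. Squared Hellinger distance is subadditive over products. It therefore suffices to bound the expected sum of (7) over all connected subsets of the sample.

A connected set of $N$ points contains one of $N^{N-2}$ spanning trees. The probability that the edges of a given tree have lengths at most $l_1,\dots,l_{N-1}$ is at most $\prod_i(2l_i)^d$. The expected number of connected $N$-subsets is hence at most

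$$\frac{n^N}{N!}N^{N-2}(16H)^{d(N-1)}\le nC^Nc_0^{N-1}.$$

In an exceptional connected set, the one or two short edges in the definition extend to a spanning tree. The expected number of exceptional connected $N$-subsets obeys the same bound multiplied by

$$CN^3\Big\{(h/H)^d+\sum_{j=1}^J(h_jH_j/H^2)^d\Big\}\le CN^3(h/H)^d,$$

where we used $h_jH_j=2^{-j/2}hH$.

Fix $c_0$ small enough that the resulting series in $N$ converges. The squared Hellinger distance between the two mixtures is then at most

$$C\{n\rho^2(h/H)^d+n^{-1}\}=C\{c_0^{2q/d-1}c^2+n^{-1}\}.$$

For small $c$ and large $n$, this is below $\eta^2$. Total variation is at most the Hellinger distance, so the theorem holds with $\Delta_n=8\rho$. ∎

### A.3 Theorem 2

We return to the notation of Section 3.2. There $H\asymp n^{-1/d}$ and $h\asymp n^{-(2-2r)/d}$, so $h^pH^q=O(n^{-r})$. Put $e_n=n^{-r}$. All bounds below are uniform over the model.

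**Stochastic error.** At least $n/10$ groups are formed. Given the coarse cube of every observation, the groups are retained independently. By the Cauchy–Schwarz inequality, each is retained with probability at least $B^{-d}$. With probability tending to one, at least $nB^{-d}/20\asymp n^{2r}$ groups are retained.

Condition also on the fine cubes of the first two members of each group. All expectations below are conditional on this information, under which the observations remain independent. Let $Z=Y-\gamma A$. Once the global quantities $\hat\gamma$ and $\iota$ are factored out, every statistic that we average is a polynomial of degree at most two in the outcomes, with bounded coefficients. Its average is therefore within $O_P(e_n)$ of its conditional expectation.

**Approximation bounds.** For a function $f$, write $f_\pm=f(W_1)\pm f(W_2)$ and $\tilde f(w)=f(w)-\mathbb E[K_Q(w,W_3)f(W_3)]$. The operator $f\mapsto\tilde f$ annihilates polynomials of degree at most $D$. Subtracting Taylor polynomials shows that $H^{-\alpha}\tilde g$ and $H^{-\beta}\tilde m$ have bounded Hölder norms, of orders $\alpha$ and $\beta$, after $Q$ is rescaled to the unit cube. So does $H^{-2\beta}\tilde m^2$, with order $\beta$.

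Suppose that $f$ and $f'$ are uniformly within $\epsilon$ and $\epsilon'$ of polynomials of degree at most $D$ on the fine cube. Then

$$|\mathbb E[Kf_-f'_-]|\le C\epsilon\epsilon'. \tag{8}$$

In Setting 2 this is immediate. In Setting 1 the expectation equals $2\langle f-\Pi f,f'-\Pi f'\rangle$, where $\Pi$ is the projection on the fine cube. The approximation errors are $O(h^\alpha)$ for $g$, $O(h^\beta)$ for $m$ and $\tilde m$, and $O(h^\beta H^\beta)$ for $\tilde m^2$.

We also need

$$|\mathbb E[K\tilde g_+(\tilde m_-)^2]|\le CH^\alpha h^{2\beta}. \tag{9}$$

This is immediate if $\beta\le1$. Otherwise we are in Setting 1. On the fine cube, split $\tilde g$ and $\tilde m$ into Taylor polynomials and remainders of sizes $O(h^\alpha)$ and $O(h^\beta)$.

The trilinear form $\mathbb E[Kf_+f'_-f''_-]$ vanishes whenever two of its arguments are among these polynomials. Indeed, the product of the two corresponding factors is a polynomial of degree at most $D$ that vanishes on $W_1=W_2$. Each term of the third factor depends on only one of the two points. Integrating the other point against $K$ evaluates the polynomial on the diagonal.

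The surviving terms contain at least two remainders. They are $O(H^\alpha h^{2\beta})$ and $O(h^\alpha\cdot hH^{\beta-1}\cdot h^\beta)$. Since $\beta\le\alpha+1$, (9) follows.

**The preliminary estimator.** We have $\mathbb E[K\mid W_1]=\mathbb E[K\mid W_2]=1$. Hence $\mathbb E[KA_-^2]$ and $\mathbb E[KA_+^{[3]}A_+]$ both equal $2\mathbb E[g(W_1)\{1-g(W_1)\}]+o(1)$. Also $\overline K=1+O_P(e_n)$ and $\iota=O_P(H^\alpha+e_n)$. All denominators are thus bounded away from zero with probability tending to one.

Since $\mathbb E[KA_-Z_-]=\mathbb E[Kg_-m_-]$, (8) gives

$$\delta:=\gamma-\hat\gamma=O_P(h^{\alpha+\beta}+e_n). \tag{10}$$

Note that $\hat Z=Z+\delta A$. Conditionally on $W_1,W_2,A_1,A_2,O_3$, model (1) gives

$$\mathbb E[Z_-^{[4]}Z_+^{[5]}\mid\cdot\,]=(\tilde m^2)_-+\Delta A_-,\qquad \mathbb E[Z_-^{[4]}Z_-^{[5]}\mid\cdot\,]=(\tilde m_-)^2+2v+\Delta A_+. \tag{11}$$

For each estimator, the numerator minus $\Delta$ times the denominator is a quadratic polynomial in $\delta$. The coefficient of $\delta^2$ is $O_P(1)$, and $\delta^2=O_P(h^pH^q+e_n)$. It remains to bound the other two terms.

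**The case $\alpha\ge\beta$.** By (8) and (11), the constant term is $O_P(h^{\alpha+\beta}H^\beta+e_n)$. Each summand in the coefficient of $\delta$ contains one factor $Z_\pm^{[j]}$. Given the other factors and $W_1,W_2$, this factor has mean $\tilde m_\pm=O(H^\beta)$. By (10), the linear term is also $O_P(h^{\alpha+\beta}H^\beta+e_n)$.

**The case $\beta>\alpha$.** Since $\overline I=0$, the constant term is $\overline{IF}$ with $F=Z_-^{[4]}Z_-^{[5]}-2v-\Delta A_+$. By (8), (9) and (11),

$$\overline{IF}=\overline{KA_+^{[3]}F}-\iota\,\overline{KF}=O_P(H^\alpha h^{2\beta}+e_n).$$

In the coefficient of $\delta$, the factor $Z_-^{[j]}$ has conditional mean $\tilde m_-$. Because $\beta-\alpha\le\min(\beta,1)$,

$$|\tilde m_-|\le CH^\beta(h/H)^{\min(\beta,1)}\le CH^\alpha h^{\beta-\alpha}.$$

By (10), the linear term is $O_P(H^\alpha h^{2\beta}+e_n)$.

In both cases the error is $O_P(h^pH^q+e_n)=O_P(n^{-r})$. ∎

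### A.4 Proposition 1

Write $r'=r_0(\alpha+\beta)$. The inequality $r'<r$ follows from $p\ge\alpha+\beta$ and

$$\frac12-r'=\frac{d/2-\alpha-\beta}{d+2\alpha+2\beta},\qquad \frac12-r=\frac{(d/2-\alpha-2\beta)_+}{d+2p}.$$

**Upper bounds.** Compute $\hat\gamma$ with $r'$ in place of $r$. Its error is $O_P(n^{-r'})$ by (10). Under (1),

$$\sigma^2(a)=\mathbb V[Y-\gamma A]+(a-\mathbb E A)\Delta.$$

Substituting this $\hat\gamma$, the estimator of Theorem 2, and sample moments gives the same rate.

**Lower bounds.** We repeat Section A.2 with one scale. Keep $H=(c_0/n)^{1/d}$, and set $h=n^{-(2-2r')/d}$, $b=ch^\beta$ and $\rho=c^2h^{\alpha+\beta}=c^2n^{-r'}$. Let $G'$ be an independent copy of $G$. Let $\theta_0=\mu_0$ be a small fixed positive multiple of the first coordinate. Using Lemma 2 with $e=1$, put

$$\theta=\theta_0+ch^\alpha G',\qquad \mu=\mu_0+tbG'+b\,T(G;\theta,t\rho/b).$$

Take $W$ uniform, and give $(s,Y)$ the conditional density $\pi(s,\theta)\,\varphi(y;\mu+(1-t)\rho s,1)$. These distributions belong to $\mathcal M_u$, with $\Delta=0$ and $\gamma=2(1-t)\rho$.

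For the perturbations $(ch^\alpha G',tbG')$, equation (3) holds with $\mathcal D=u^\top\Sigma x$. This equals $\sum_iu_ix_i$ unless two points are within $2h$, and we now call only such configurations exceptional.

In Step 3, define $\Phi$ with means $\mu_i+\rho s_i$ and unit variances, and expand about the values of $\theta_0,\mu_0$. The one-point identity becomes

$$\pi(s,\theta)\,e^{-t\rho sx}\frac{\cosh\theta}{\cosh(\theta-t\rho x)}=\pi(s,\theta-t\rho x).$$

The joint moments of the variables $bT$ and $bG$, of orders $1$ through $M$, differ by $O(\rho)$. Also $\rho\le H^{2q}$. Steps 3 and 4 therefore apply with $u_ix_i$ in place of $u_ix_i^2$. The mixtures are within any prescribed total variation distance for small $c$ and large $n$. This proves the bound for $\gamma$.

For the variances, let $F(z)=\mathbb V[Y-zA]$, so that $\sigma^2(0)=\sigma^2(1)=F(\gamma)$. Uniformly over both priors,

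$$\operatorname{Cov}(Y,A)\to\operatorname{Cov}\{\mu_0(W),\pi(1,\theta_0(W))\}>0.$$

Hence $F(0)-F(4\rho)\asymp\rho$. Sample variances estimate both values with error $O_P(n^{-1/2})=o_P(\rho)$. An estimator of $\sigma^2(a)$ with uniform error $o_P(\rho)$ would thus determine $t$ with probability tending to one, which is impossible. ∎

### A.5 Proposition 2

Put $r'=\min\{r,r_0(\alpha+\nu)\}$.

**Upper bound.** Use $\hat\Delta_1$ with $r'$ in place of $r$. In Setting 1, enlarge $D$ if necessary so that $D\ge\nu$. The only change in Section A.3 is an additional term $v_-$ in the first identity of (11). By (8), it contributes $O(h^{\alpha+\nu})$. Both this term and $h^pH^q$ are $O(n^{-r'})$.

**Lower bound.** If $r'=r$, apply Theorem 1. Otherwise $r'=r_0(\alpha+\nu)<1/2$. Use the priors of Section A.4 with $\nu$ in place of $\beta$ and $\min(\alpha,\nu)$ in place of $q$, including in the choice of $M$. Take $\theta_0=0$ and $\mu_0=1$, and let the conditional density be

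$$\pi(s,\theta)\,\varphi\big(y;0,\mu+(1-t)\rho s\big).$$

Now $x_i$ denotes differentiation with respect to the variance. The required derivative and density bounds still hold because the variances tend uniformly to one, so the comparison of the mixtures is unchanged. The two priors have $\Delta=0$ and $\Delta=4\rho\asymp n^{-r'}$. ∎
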